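# The complexity of relatively Lipschitz convex optimization under Bregman quadratic growth is $\varepsilon^{-3/2}$

Claude

*Autonomous unpublished manuscript*

Relative strong convexity implies the growth condition $f(x)-f_*\ge\mu V(x,x_*)$, where $V$ is the Bregman divergence. Restarting mirror descent requires a bound on $V(x_*,x)$, with the arguments exchanged. This article determines the cost of the mismatch. For $M$-relatively Lipschitz convex problems with this growth, with or without a functional constraint, the worst-case oracle complexity is $\Theta\big((M^2/(\mu\varepsilon))^{3/2}\big)$, whereas the Euclidean complexity is $\Theta(M^2/(\mu\varepsilon))$. Matching bounds are obtained for every growth exponent. For a sharp minimum the complexity is $\Theta((M/\mu)^3\log(1/\varepsilon))$. The optimal method restarts from a Chebyshev center of the set of possible solutions. The lower bounds hold for all randomized methods with complete knowledge of the prox function. For $L$-relatively smooth problems, the same growth condition gives no worst-case improvement over convexity, even when $\mu$ is arbitrarily close to $L$.

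Keywords: relative growth, relatively Lipschitz-continuous functional, relatively smooth functional, restarts, mirror descent, lower complexity bound

## 1. Introduction

The fastest dimension-free guarantees for first-order methods rely on growth of the objective around its minimizer. Growth is usually exploited by restarts: a small residual implies a small distance to the solution, and the next run benefits from this smaller distance. In Euclidean spaces this gives optimal methods for power growth [Nemirovskii, Nesterov, 1985; Roulet, d'Aspremont, 2020], and optimal rates are now attainable even when the parameters are unknown [Jiang, Tang, Zhang, 2026]. Restarts also extend to other norms and to functional constraints [Juditsky, Nesterov, 2014; Bayandina et al., 2018].

In the relative setting [Bauschke, Bolte, Teboulle, 2017; Lu, Freund, Nesterov, 2018; Lu, 2019], a Bregman divergence $V$ takes the place of the squared norm. Relative strong convexity on a set $Q$ means that

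$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\mu V(y,x)\quad\forall x,y\in Q. \tag{1}$$

Applied at a minimizer $x_*$, it gives the quadratic growth condition

$$f(x)-f(x_*)\ge\mu V(x,x_*)\quad\forall x\in Q. \tag{2}$$

However, the guarantee of mirror descent started at $x$ depends on $V(x_*,x)$. Existing results therefore assume growth in terms of $V(x_*,x)$ [Gutman, Peña, 2021; Zhang et al., 2021], or assume that the two orders of the arguments are comparable [Bauschke et al., 2019]. The first assumption does not follow from (1) [Gutman, Peña, 2021, Example 2]. The second fails for the Shannon and Burg entropies on the positive orthant.

Our starting point is [Savchuk et al., 2022, Section 6], which proposes restarts for $M$-relatively Lipschitz, relatively strongly convex problems with a functional constraint. The complexity stated there is $O(M^2/(\mu\varepsilon))$, and the argument uses strong convexity only through the constrained form of (2). This raises the question of what (2) alone implies. As far as we know, the only available bounds are the Euclidean lower bound $\Omega(1/\varepsilon)$ and the upper bound $O(1/\varepsilon^2)$, which ignores growth [Lu, 2019; Titov et al., 2020]. We show that neither is tight.

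Section 2 defines the problem classes. Section 3 presents the method and its complexity. Section 4 gives the matching lower bounds, and Section 5 treats relatively smooth problems. The three theorems are proved in the appendices.

The results are the following.

- Under relative Lipschitz continuity and (2), the complexity is $\Theta\big((M^2/(\mu\varepsilon))^{3/2}\big)$. A functional constraint does not change it.
- Under growth $\mu V(x,x_*)^{\gamma/2}$, the Euclidean complexity $\varepsilon^{-2(1-1/\gamma)}$ becomes $\varepsilon^{-3(1-1/\gamma)}$ for $1<\gamma\le2$ and $\varepsilon^{-2(1-1/\gamma^2)}$ for $\gamma\ge2$. For $\gamma=1$ linear convergence survives, but the condition number $M/\mu$ enters cubed instead of squared. All these bounds are tight.
- Under relative smoothness, (2) does not improve the convex rate $O(1/N)$, not even its constant.

## 2. Basic definitions and notations

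Let $Q\subset\mathbb R^n$ be compact and convex. Let $d$ be a convex, continuously differentiable prox function on $Q$, and put

$$V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .$$

For convex $f$ and $g$, we study the problem

$$\min_{x\in Q}f(x)\quad\text{s.t.}\quad g(x)\le0. \tag{3}$$

Fix a solution $x_*$ and write $f_*=f(x_*)$. The residual

$$F(x)=\max\{f(x)-f_*,\,g(x)\}$$

is convex and nonnegative. A point $x\in Q$ is an $\varepsilon$-solution if $F(x)\le\varepsilon$. Problems without a functional constraint correspond to $g\equiv-1$.

The problem is *$M$-relatively Lipschitz* if the subgradients returned by the oracle satisfy

$$\langle\xi,x-y\rangle\le M\sqrt{2V(y,x)}\quad\forall x,y\in Q,\ \ \xi\in\{\nabla f(x),\nabla g(x)\}. \tag{4}$$

A differentiable $f$ is *$L$-relatively smooth* if $Ld-f$ is convex.

**Definition 1.** Problem (3) has *relative growth* of order $\gamma\ge1$ with constant $\mu>0$ if

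$$F(x)\ge\mu V(x,x_*)^{\gamma/2}\quad\forall x\in Q. \tag{5}$$

If $f$ and $g$ satisfy (1), then (5) holds with $\gamma=2$ [Savchuk et al., 2022, Lemma 1]. All bounds will be expressed through

$$K(\varepsilon)=\frac{M^2}{\varepsilon^2}\Big(\frac\varepsilon\mu\Big)^{2/\gamma},\qquad \beta=\frac1{\max\{2,\gamma\}} .$$

Up to a constant, $K(\varepsilon)$ is the Euclidean cost of halving a residual $\varepsilon$. For $\gamma=2$ it equals $M^2/(\mu\varepsilon)$.

A *method* knows $Q$, $d$ and the parameters of the class. It queries points of $Q$, receives values and subgradients, and returns a point of $Q$. Between queries it may use randomness and perform arbitrary computations. The functions in our lower bounds are defined on the whole space. These bounds hold for every *local* oracle, meaning one whose answer at $x$ is the same for any two functions that coincide near $x$.

**Remark 1.** The arguments in (5) cannot be exchanged, even under (1) and (4). Take $Q=[a,1]$ with $0<a<1$, and $f(x)=d(x)=-a\ln x$. Then $\mu=1$ and $x_*=1$. For $s=y/x-1\ge0$,

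$$f'(x)(x-y)=as,\qquad V(y,x)=a\big(s-\ln(1+s)\big)\ge\frac{as^2}{2(1+s)}\ge\frac{a^2s^2}2,$$

so (4) holds with $M=1$. As $a\to0$, we have $f(a)-f_*\to0$ but $V(x_*,a)\to1$.

## 3. Restarted procedure for relatively Lipschitz-continuous problems with relative growth

The inner method, Algorithm 1, is the switching scheme of [Polyak, 1967] in the relative form of [Titov et al., 2020]. The new element is the point from which it is restarted.

If $F(x)\le\Delta$, then (5) places $x_*$ in the set $\{u\in Q:V(x,u)\le r\}$, where $r=(\Delta/\mu)^{2/\gamma}$. Algorithm 2 restarts from a Bregman Chebyshev center of this set (see [Bauschke et al., 2010] for such centers). Finding the center requires no oracle calls. For a general $d$, the Chebyshev radius is not bounded in terms of $r$. The main step of the analysis shows that (4) and (5) together force it to be at most $8rK(\Delta)^\beta$.

---

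**Algorithm 1.** Switching mirror descent

**Require:** $\delta>0$, $M$, $c\in Q$, $\rho$ s.t. $V(x_*,c)\le\rho$.

1. Set $z_0=c$, $N=\lfloor2M^2\rho/\delta^2\rfloor+1$, $I=\varnothing$.
2. **for** $i=0,\dots,N-1$ **do**
3. &emsp;**if** $g(z_i)\le\delta$ **then** set $\xi_i=\nabla f(z_i)$ and add $i$ to $I$; **else** set $\xi_i=\nabla g(z_i)$.
4. &emsp;Find $z_{i+1}\in\arg\min_{z\in Q}\{\langle\xi_i,z\rangle+\frac{M^2}\delta V(z,z_i)\}$.
5. **end for**

**Ensure:** $\frac1{|I|}\sum_{i\in I}z_i$.

---

**Algorithm 2.** Restarts from Chebyshev centers

**Require:** $\varepsilon>0$, $M$, $\mu$, $\gamma$, $x_0\in Q$, $\Delta_0$ s.t. $F(x_0)\le\Delta_0$.

1. Set $p=0$.
2. **while** $\Delta_p>\varepsilon$ **do**
3. &emsp;Set $r_p=(\Delta_p/\mu)^{2/\gamma}$ and $B_p=\{u\in Q:V(x_p,u)\le r_p\}$.
4. &emsp;Find $\rho_p=\min_{c\in Q}\max_{u\in B_p}V(u,c)$ and a minimizer $c_p$.
5. &emsp;Let $x_{p+1}$ be the output of Algorithm 1 with $\delta=\Delta_p/2$, $c=c_p$, $\rho=\rho_p$.
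6. &emsp;Set $\Delta_{p+1}=\Delta_p/2$ and $p=p+1$.
7. **end while**

**Ensure:** $x_p$.

---

**Theorem 1.** *Suppose that (4) and (5) hold. Then Algorithm 2 returns an $\varepsilon$-solution, and its total number $N$ of oracle calls is bounded as follows.*

*(a) Let $\gamma>1$. Then $\Delta_0=((2M)^\gamma/\mu)^{1/(\gamma-1)}$ is admissible for every $x_0\in Q$, and with this choice*

$$N\le\frac{72}{1-2^{-2(1-1/\gamma)(1+\beta)}}\;K(\varepsilon)^{1+\beta}. \tag{6}$$

*In particular, $N\le112\,(M^2/(\mu\varepsilon))^{3/2}$ for $\gamma=2$.*

*(b) Let $\gamma=1$ and $\varepsilon<\Delta_0$. Unless $F\equiv0$ on $Q$,*

$$N\le72\Big(\frac M\mu\Big)^3\Big\lceil\log_2\frac{\Delta_0}\varepsilon\Big\rceil. \tag{7}$$

See Appendix A for the proof. These bounds do not involve the dimension, the initial divergence or any constant of $d$. No constraint qualification is needed.

**Remark 2.** Theorem 1 counts oracle calls, and step 4 may be expensive for a general $d$. An exact center is not necessary: any pair $(c,\rho)$ with $\max_{u\in B_p}V(u,c)\le\rho$ can be used, at the cost of at most $1+8M^2\rho/\Delta_p^2$ calls. For a symmetric $V$ one can take $(x_p,r_p)$, which is the classical restart.

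If $Q$ is a box and $V=\sum_iV_i$ is separable, one-dimensional problems suffice. Write $x=x_p$, $r=r_p$ and $\rho=8rK(\Delta_p)^\beta$. Choose each $c_i$ to minimize

$$\max_{u_i:\ V_i(x_i,u_i)\le r}\Big\{V_i(u_i,c_i)-\frac{2\rho}rV_i(x_i,u_i)\Big\}.$$

Then $\max_{u\in B_p}V(u,c)\le3\rho$. To see this, let $V_i(x_i,u_i)\le r$ for all $i$. The coordinates can be split into at most $1+2V(x,u)/r$ groups, each contributing at most $r$ to $V(x,u)$. The point equal to $u$ on one group and to $x$ elsewhere lies in $B_p$. Lemma 3 in Appendix A therefore gives $V(u,x_*)\le\rho+\frac{2\rho}rV(x,u)$. So the displayed maxima sum to at most $\rho$ when $c=x_*$, and hence also for the chosen $c$. The claim follows.

## 4. Lower bounds for relatively Lipschitz-continuous problems

The factor $K^\beta$ by which (6) and (7) exceed the Euclidean bounds cannot be removed by any method.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $M,\mu,\varepsilon>0$ and $\gamma\ge1$ satisfy $K(\varepsilon)\ge6912$. If $\gamma=1$, let also $\Delta_0\ge8\varepsilon$. Then there exist a polytope $Q\ni0$, a smooth strongly convex $d$, and a finite family of convex functions $f$ such that:*

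1. *each $f$, with $g\equiv-1$, satisfies (4) and (5), and also $F(0)\le\Delta_0$ if $\gamma=1$;*
2. *every randomized method that makes fewer than*
$$c_0K(\varepsilon)^{1+\beta}\quad(\gamma>1),\qquad c_0\Big(\frac M\mu\Big)^3\log_2\frac{\Delta_0}\varepsilon\quad(\gamma=1)$$
*oracle calls fails to return an $\varepsilon$-solution, with probability at least $9/10$, for some $f$ in the family.*

The construction is carried out in Appendix B. For $\gamma=2$ it works as follows. The solution has about $\sqrt K$ blocks, each with about $K$ hidden coordinates, and a query reveals one coordinate. On each block the prox function is close to a multiple of the Euclidean norm. A block on which $x$ vanishes then contributes a constant to $V(x_*,x)$, but only $O(1/\sqrt K)$ to $V(x,x_*)$. Thus (5) allows the residual to stay almost constant while the blocks are found one after another.

Revealing one coordinate per query through a maximum of perturbed pieces is a classical device [Nemirovsky, Yudin, 1983; Guzmán, Nemirovski, 2015]. For its use against randomized methods, see [Woodworth, Srebro, 2016]. What is new here is a geometry in which such a chain has length $K^{1+\beta}$ while (5) holds at every point.

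**Remark 3.** The proof of Theorem 6 in [Savchuk et al., 2022] passes to the prox functions $d((x-x_p)/R_p)$, for which (4) need not hold. Theorem 2 shows that this step cannot be repaired using only (4) and (5). The bound on $\max_Qd$ that enters that proof does not explain the difference, since in our example $\max_Qd\to0$ as $\varepsilon\to0$ when $\gamma=2$. There is no conflict with the rate $O(M^2/(\mu\varepsilon))$ under the full assumption (1), which [Lu, 2019] obtains without restarts when there is no functional constraint. In particular, strong convexity and quadratic growth lead to the same complexity in Euclidean spaces, but to different exponents in the relative setting.

**Remark 4.** Growth around a single point is essential in Theorem 1. If $V(x,x_*)$ in (5) is replaced by its minimum over the solution set, no bound in terms of $K$ is possible for deterministic methods.

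Let $u$ be the uniform distribution on $\{\pm1\}^T$. Let $Q$ consist of the points $x=(u+q)/2$, where $q$ is any distribution on this cube, and let $d$ be the negative entropy. For $\sigma\in\{\pm1\}^T$ put

$$m_j(x)=\sum_sq_ss_j,\qquad f(x)=\max\Big\{0,\ \tfrac12-\min_j\sigma_jm_j(x)\Big\}.$$

Pinsker's inequality gives (4) with $M=2$. Mixing $q$ with the point mass at $\sigma$, with weight $t=2f(x)/(1+2f(x))$, produces a solution $x'\ge(1-t)x$. Hence $V(x,x')\le-\ln(1-t)\le2f(x)$, which is quadratic growth with $\mu=1/2$.

At each query, the classical resisting oracle takes an unused index $j$ with the largest $|m_j(x)|$ and fixes $\sigma_j$ so that $\sigma_jm_j(x)\le0$. It keeps $f\ge1/2$ at the first $T$ points, and $T$ is arbitrary.

## 5. Lower bound for relatively smooth problems

Let $f$ be convex and $L$-relatively smooth, and let $V(x_*,x_0)\le R^2$. After $N$ steps, the Bregman gradient method guarantees

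$$f(x_N)-f_*\le\frac{LR^2}N \tag{8}$$

[Bauschke, Bolte, Teboulle, 2017; Lu, Freund, Nesterov, 2018]. It converges linearly under (1), and also under growth in terms of $V(x_*,x)$ [Gutman, Peña, 2021].

For the merely convex class, lower bounds of order $1/N$ are known for Bregman first-order methods [Dragomir et al., 2022] and, for the entropy, for all deterministic methods [Aguirre, Ostrovskii, 2026]. The next theorem shows that (8) cannot be improved even under (2) with $\mu$ almost equal to $L$.

**Theorem 3.** *Let $L,R>0$, $N\ge1$ and $\tau\in(0,1)$. There exist a simplex $Q$, a strongly convex $d$, a point $x_0\in Q$ with $\max_{u\in Q}V(u,x_0)\le R^2$, and a finite family of convex $L$-relatively smooth functions satisfying (2) with $\mu=(1-\tau)L$, for which the following holds. For every randomized method with $N$ oracle calls, there is an $f$ in the family on which its output $\hat x$ satisfies*

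$$f(\hat x)-f_*\ge(1-\tau)\frac{LR^2}N$$

*with probability at least $1-\tau$.*

Appendix C contains the proof. The idea of building a prox function from smoothed hinges is taken from [Dragomir et al., 2022].

**Remark 5.** Growth does help a smooth objective if (4) holds as well. Let $\gamma=2$ and $g\equiv-1$, and replace Algorithm 1 by the Bregman gradient method started at $c_p$. By (8) and Lemma 3, stage $p$ needs at most $1+2L\rho_p/\Delta_p\le1+16(L/\mu)\sqrt{K(\Delta_p)}$ calls. The total is $O\big((1+L/\mu)M/\sqrt{\mu\varepsilon}\big)$.

## 6. Conclusions

For the growth condition that relative strong convexity implies, the worst-case oracle complexity is now determined for both the relatively Lipschitz and the relatively smooth class. In the Lipschitz class, halving the residual costs $K^{1+\beta}$ calls instead of $K$, and restarts from Chebyshev centers are optimal. In the smooth class, quadratic growth with $\mu<L$ gives no gain.

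The lower bounds concern high dimensions and the worst prox function, so a particular geometry may allow more. It remains open whether the rate of Theorem 1 can be attained for every $d$ by a method that solves only convex auxiliary problems.

## Appendix A. The proof of Theorem 1

We write $a_+=\max\{a,0\}$. The first lemma shows that (4) controls differences of values in both orders of the arguments.

**Lemma 1.** *Under (4), for all $x,y\in Q$,*

$$F(y)-F(x)\le M\sqrt{2V(x,y)},\qquad F(y)-F(x)\le2M\sqrt{V(y,x)} .$$

*Proof.* It suffices to prove both bounds for $f$, since the same argument applies to $g$. The first follows from $f(y)-f(x)\le\langle\nabla f(y),y-x\rangle$ and (4).

For the second, put $x_t=x+t(y-x)$ and

$$a(t)=\langle\nabla f(x_t),y-x\rangle_+,\qquad b(t)=\langle\nabla d(x_t)-\nabla d(x),y-x\rangle .$$

By (4), $ta(t)\le M\sqrt{2V(x,x_t)}$. Also $V(x,x_t)\le V(x,x_t)+V(x_t,x)=tb(t)$. Hence $ta(t)^2\le2M^2b(t)$.

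The functions $t$ and $a(t)^2$ are nondecreasing. The Cauchy–Schwarz inequality and Chebyshev's integral inequality give

$$\Big(\int_0^1a\,dt\Big)^2\le\int_0^1a^2dt\le2\int_0^1ta^2dt\le4M^2\int_0^1b\,dt=4M^2V(y,x).$$

Finally, $f(y)-f(x)\le\int_0^1a\,dt$. □

The next lemma is the standard analysis of the switching scheme (cf. [Titov et al., 2020]).

**Lemma 2.** *Under (4), Algorithm 1 has $I\ne\varnothing$ and returns a $\delta$-solution.*

*Proof.* Let $\lambda=M^2/\delta$. The optimality condition for $z_{i+1}$ and (4) give, respectively,

$$\langle\xi_i,z_{i+1}-x_*\rangle\le\lambda\big[V(x_*,z_i)-V(x_*,z_{i+1})-V(z_{i+1},z_i)\big],$$

$$\langle\xi_i,z_i-z_{i+1}\rangle\le M\sqrt{2V(z_{i+1},z_i)}\le\lambda V(z_{i+1},z_i)+\delta/2 .$$

Summing both over $i$, we get $\sum_i\langle\xi_i,z_i-x_*\rangle\le\lambda\rho+N\delta/2<N\delta$.

A term with $i\notin I$ is at least $g(z_i)-g(x_*)>\delta$. A term with $i\in I$ is at least $f(z_i)-f_*$. Therefore $I\ne\varnothing$ and $\sum_{i\in I}(f(z_i)-f_*)<|I|\delta$. Convexity of $f$ and $g$ finishes the proof. □

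**Lemma 3.** *Assume (4) and (5). Let $F(x)\le\Delta$, $K=K(\Delta)\ge1/4$ and $r=(\Delta/\mu)^{2/\gamma}$. Then every $u\in Q$ with $V(x,u)\le r$ satisfies*

$$V(u,x_*)\le8rK^\beta .$$

*Proof.* Put $s=\sqrt{2K}$. By the first bound of Lemma 1,

$$F(u)\le\Delta+M\sqrt{2r}=\Delta(1+s).$$

Let $H=V(\cdot,x_*)$ and $u_t=x+t(u-x)$ for $t\in(0,1]$. Convexity gives $F(u_t)\le\Delta(1+ts)$. Then (5) gives $H(u_t)\le r(1+ts)^{2/\gamma}$.

On the other hand, $H$ is convex, nonnegative, and differs from $d$ by an affine function. Hence

$$\begin{aligned}H(u_t)&\ge H(u)+(1-t)\langle\nabla H(u),x-u\rangle\\&=H(u)+(1-t)\big[H(x)-H(u)-V(x,u)\big]\ \ge\ tH(u)-(1-t)r .\end{aligned}$$

Combining the two estimates,

$$H(u)\le\frac rt\Big[(1+ts)^{2/\gamma}+1-t\Big].$$

There are three cases.

1. If $s\le1$, take $t=1$. Then $H(u)\le4r\le8rK^\beta$, because $K^\beta\ge1/2$.
2. If $s>1$ and $\gamma\ge2$, take $t=1$. Then $H(u)\le r(2s)^{2/\gamma}=r(8K)^{1/\gamma}\le3rK^\beta$.
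3. If $s>1$ and $\gamma<2$, take $t=1/s$. Then $H(u)\le5rs\le8r\sqrt K$. □

We turn to the theorem. Since $F(x_*)=0$, the second bound of Lemma 1 and (5) give

$$F(x)\le2M\sqrt{V(x,x_*)}\le2M\big(F(x)/\mu\big)^{1/\gamma}\quad\forall x\in Q.$$

For $\gamma>1$, this says that $F(x)\le\Delta_0$ with $\Delta_0$ as in (a). Moreover, $K(\Delta_0)=1/4$ and $K$ is decreasing. For $\gamma=1$ and $F\not\equiv0$, it says that $K=M^2/\mu^2\ge1/4$. In both cases $K_p:=K(\Delta_p)\ge1/4$ for all $p$.

Suppose that $F(x_p)\le\Delta_p$. By (5), $x_*\in B_p$, so $V(x_*,c_p)\le\rho_p$. Lemma 2 gives $F(x_{p+1})\le\Delta_{p+1}$. By induction, the output is an $\varepsilon$-solution.

The point $c=x_*$ is feasible in step 4, so Lemma 3 gives $\rho_p\le8r_pK_p^\beta$. Stage $p$ therefore makes at most

$$1+\frac{8M^2\rho_p}{\Delta_p^2}\le1+64K_p^{1+\beta}\le72K_p^{1+\beta}$$

calls, where we used $K_p^{1+\beta}\ge1/8$.

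For $\gamma>1$, we have $K_{p+1}=2^{2(1-1/\gamma)}K_p$, and $K_p\le K(\varepsilon)$ at every executed stage. Summing the geometric progression gives (6). For $\gamma=1$, there are $\lceil\log_2(\Delta_0/\varepsilon)\rceil$ stages, which gives (7). □

## Appendix B. The proof of Theorem 2

We build a normalized family and rescale it at the end. In this appendix $|\cdot|$ denotes the Euclidean norm.

**The domain and the prox function.** Fix integers $k,P\ge1$, with $P=1$ if $\gamma>1$. Put

$$m=\lfloor k^\beta\rfloor,\quad T=Pmk,\quad\Lambda=\frac{\sqrt k}m\ge1,\quad\eta=\frac1{400\cdot4^PkT^2},\quad D=\Big\lceil\frac{10T^2}\eta\Big\rceil .$$

Write $x=(x^1,\dots,x^T)$ with $x^j\in\mathbb R^D$, and let

$$Q=\{x\ge0:\ \|x^j\|_1\le1,\ j=1,\dots,T\}.$$

Split $\{1,\dots,T\}$ into $P$ consecutive *levels* $p=0,\dots,P-1$. Split each level into $m$ consecutive *blocks* of $k$ indices, and let $\mathcal A_p$ be the set of blocks of level $p$. Denote by $x_A$ and $x_{(p)}$ the parts of $x$ in block $A$ and in level $p$. On $Q$ we have $|x_A|\le\sqrt k$.

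With $w_p=2^{-p}$, define

$$d=\sum_pw_p^2d_p,\qquad d_p(x)=\sum_{A\in\mathcal A_p}\left(\frac{\sqrt{1+|x_A|^2}}{\sqrt k}+\frac{|x_A|^2}{2km}\right).$$

Write $\bar x_A=(1,x_A)$. The divergence of $d_p$ is $V_p=V_p'+V_p''$, where

$$V_p'(u,x)=\sum_{A\in\mathcal A_p}\frac{W_A(u,x)}{\sqrt k},\quad W_A(u,x)=|\bar u_A|-\frac{\langle\bar u_A,\bar x_A\rangle}{|\bar x_A|},\quad V_p''(u,x)=\frac{|u_{(p)}-x_{(p)}|^2}{2km}.$$

We also use the norm

$$\|v\|=\Big(\sum_pw_p^2\nu_p(v)^2\Big)^{1/2},\qquad\nu_p(v)=\|v_{(p)}\|_\infty+\frac{|v_{(p)}|}{\sqrt m}.$$

**Lemma 4.** *For $u,x\in Q$ we have $\|u-x\|^2\le8kV(u,x)$.*

*Proof.* Fix a block $A$. The squared distance from $\bar u_A$ to the line $\mathbb R\bar x_A$ is

$$|\bar u_A|^2-\frac{\langle\bar u_A,\bar x_A\rangle^2}{|\bar x_A|^2}\le2|\bar u_A|W_A\le2\sqrt{2k}\,W_A .$$

Let $i$ be a scalar coordinate of the block, with basis vector $e_i$. The vector $(-x_i,e_i)$ is orthogonal to $\bar x_A$ and has squared length at most $2$. Its inner product with $\bar u_A$ is $u_i-x_i$. Thus

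$$(u_i-x_i)^2\le4\sqrt{2k}\,W_A\le6kV_p'.$$

Consequently $\nu_p(u-x)\le\sqrt{6kV_p'}+\sqrt{2kV_p''}\le\sqrt{8kV_p}$. Square this and sum with weights $w_p^2$. □

**A function with the required growth.** The family is indexed by $(i_1,\dots,i_T)\in\{1,\dots,D\}^T$. Put $x_*^j=e_{i_j}$ and $y_j(x)=x^j_{i_j}$. We call the $T$ coordinates $y_j$ *marked*.

Let $\omega_A(x)$ be the Euclidean distance from $x_A$ to the line $\mathbb R(x_*)_A$. If $s_A$ is the mean of $y_j$ over $j\in A$, then

$$\omega_A^2=\sum_{j\in A}(y_j-s_A)^2+\sum z^2, \tag{9}$$

where $z$ runs over the unmarked coordinates of $x_A$. Define

$$\delta_p(x)=\|(x-x_*)_{(p)}\|_\infty,\qquad\Omega_p=\frac1{\sqrt k}\sum_{A\in\mathcal A_p}\omega_A,$$

$$\Phi_p=\delta_p+\max\{\Omega_p,\Lambda(\Omega_p-1)\},\qquad\Phi=\Big(\sum_pw_p^2\Phi_p^2\Big)^{1/2}.$$

The function $\Phi$ is convex and vanishes at $x_*$. It is nondecreasing in the absolute value of each unmarked coordinate. Moreover,

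$$\Lambda\,|\Omega_p(x+v)-\Omega_p(x)|\le\Lambda\sqrt{m/k}\;|v_{(p)}|=|v_{(p)}|/\sqrt m,$$

so $\Phi$ is $1$-Lipschitz in $\|\cdot\|$.

**Lemma 5.** *For $x\in Q$ we have $V(x,x_*)\le12\,\Phi(x)^{2/\gamma}$.*

*Proof.* All divergences below are taken at $(x,x_*)$. Fix $p$ and put $\sigma=\delta_p+\Omega_p\le\Phi_p$.

For $A\in\mathcal A_p$ we have $s_A\in[0,1]$ and $1-s_A\le\delta_p$. Write $\bar x_A=s_Aa+v$ with $a=(1,(x_*)_A)$. Then $|v|^2=(1-s_A)^2+\omega_A^2\le\delta_p^2+\omega_A^2$, and

$$W_A=|s_Aa+v|-s_A|a|-\frac{\langle v,a\rangle}{|a|}.$$

The triangle inequality and the concavity of the square root give, respectively,

$$W_A\le2|v|,\qquad W_A\le\frac{|v|^2}{2s_A\sqrt k}\quad(s_A>0). \tag{10}$$

Next, $|x_A-(x_*)_A|^2=k(1-s_A)^2+\omega_A^2$, and this quantity is at most $2k$. Hence $V_p''\le\min\{\sigma^2/2,1\}$.

If $\sigma\le1/2$, then $s_A\ge1/2$. The second bound in (10) gives $V_p'\le m\delta_p^2/k+\Omega_p^2\le\sigma^2$, so $V_p\le\frac32\sigma^2$.

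If $\sigma>1/2$, the first bound gives $V_p'\le2(m\delta_p/\sqrt k+\Omega_p)\le2\sigma$, so $V_p\le2\sigma+1\le4\sigma$.

In both cases,

$$V_p\le\min\{4\sigma,8\sigma^2\}. \tag{11}$$

For $\gamma=1$, summing (11) with weights $w_p^2$ gives $V\le8\Phi^2$.

For $1<\gamma\le2$ there is one level, and $V\le8\min\{\Phi,\Phi^2\}\le8\Phi^{2/\gamma}$.

For $\gamma>2$ there is also one level. Here $\delta_0\le1$, $\Omega_0\le m$ and $m^{\gamma/2-1}\le\Lambda$. Therefore each of the three summands in

$$\sigma=\delta_0+\min\{\Omega_0,1\}+(\Omega_0-1)_+,$$

raised to the power $\gamma/2$, is at most $\Phi$. Thus $V\le4\sigma\le12\Phi^{2/\gamma}$. □

**The objective.** For $j=1,\dots,T$, let $\pi_j$ be the map that keeps $y_1,\dots,y_{j-1}$, sets $y_j,\dots,y_T$ to zero, and replaces each unmarked coordinate $z$ by $(z-\eta)_+$. Define

$$\lambda_j=\Phi(\pi_j(x_*)),\qquad\varphi_j(x)=\Phi(\pi_j(x))-\lambda_jy_j(x),\qquad\varphi_{T+1}=\Phi,$$

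$$f=\max_{1\le j\le T+1}\alpha_j\varphi_j,\qquad\alpha_j=1+\frac{T+1-j}T\in[1,2].$$

**Lemma 6.** *The function $f$ is convex, $f\ge\Phi$, $f(x_*)=0$ and $f(0)\le4$. All its subgradients satisfy (4) with constant $12\sqrt k$.*

*Proof.* The map $\pi_j$ is linear in the marked coordinates. In the other coordinates it is convex and nonnegative. By the monotonicity of $\Phi$ noted above, $\Phi\circ\pi_j$ is convex, and so is $f$.

We have $f\ge\varphi_{T+1}=\Phi$, and every $\varphi_j$ vanishes at $x_*$. Also $\varphi_j(0)=\Phi(0)=(\sum_pw_p^2)^{1/2}\le2$.

Let $j$ belong to level $p$, and consider the point $\pi_j(x_*)$. There $\Phi_q=0$ for $q<p$, and $\Phi_q=1$ for $q>p$. In level $p$, only the block containing $j$ can have $\omega_A\ne0$, and (9) gives $\omega_A\le\sqrt k/2$. So $\Phi_p\le3/2$, and

$$\lambda_j^2\le w_p^2\Big(\frac94+\frac13\Big)\le4w_p^2 .$$

Since $w_p|y_j(v)|\le\|v\|$, the function $\lambda_jy_j$ is $2$-Lipschitz in $\|\cdot\|$.

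The map $\pi_j$ is nonexpansive in each coordinate, and hence in $\|\cdot\|$. Thus each $\varphi_j$ is $3$-Lipschitz and $f$ is $6$-Lipschitz on the whole space. For $\xi\in\partial f(x)$ and $x,u\in Q$, Lemma 4 gives

$$\langle\xi,x-u\rangle\le6\|x-u\|\le12\sqrt k\,\sqrt{2V(u,x)}.\qquad\square$$

Put $U_j=\{x\in Q:\ y_l(x)<\eta\text{ for all }l\ge j\}$ for $j=1,\dots,T$.

**Lemma 7.** *We have $f>2^{-P}$ on $U_j$. There is a convex function $f_j$, determined by $i_1,\dots,i_j$, that coincides with $f$ in a neighborhood of every point of $U_j$.*

*Proof.* Let $x\in U_j$. Then $f(x)\ge\Phi(x)\ge w_{P-1}(1-y_T)>2^{-P}$.

For $j\le l\le T$, the vector $v=x-\pi_l(x)$ has entries in $[0,\eta]$, and $\|v^i\|_1\le1$ for every $i$. Hence $|v^i|^2\le\eta$ and $\nu_p(v)\le\eta+\sqrt{k\eta}$, which gives $\|v\|\le3\sqrt{k\eta}$. Also $0\le\lambda_ly_l\le2\eta$. Therefore

$$|\varphi_l(x)-\Phi(x)|\le5\sqrt{k\eta}=\frac{2^{-P}}{4T},\qquad j\le l\le T+1 .$$

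For $l>j$ it follows that

$$\alpha_j\varphi_j(x)-\alpha_l\varphi_l(x)\ge\frac{\Phi(x)}T-\frac{2^{-P}}T>0 .$$

By continuity, $f=\max_{l\le j}\alpha_l\varphi_l$ near $x$.

The numbers $\lambda_l$ do not depend on the choice of marked coordinates. For $l\le j$, the indices $i_{j+1},\dots,i_T$ enter $\varphi_l$ in only one way. They determine which coordinates $z$ are omitted from the sums of $(z-\eta)_+^2$ coming from (9), and from the maxima of $(z-\eta)_+$ coming from $\delta_p$.

Near $x$ we have $(y_i-\eta)_+=0$ for $i>j$. So these coordinates can be included in the sums and maxima without changing the values. Doing this in $\max_{l\le j}\alpha_l\varphi_l$ defines $f_j$, which is convex for the same reason as $f$. □

**The number of queries.** Choose $i_1,\dots,i_T$ independently and uniformly. Consider a method with fewer than $T$ calls, and fix its random seed. We may assume that it makes exactly $T-1$ calls, and we regard its output as the $T$-th point.

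Let $\tilde x_1,\dots,\tilde x_T$ be the points it produces when its $j$-th query is answered using $f_j$. On answer sequences for which the method is undefined, extend it arbitrarily. The point $\tilde x_j$ depends only on $i_1,\dots,i_{j-1}$.

Each vector $\tilde x_j^l$ has at most $1/\eta$ coordinates of size at least $\eta$. Hence $\Pr[y_l(\tilde x_j)\ge\eta]\le1/(\eta D)$ for $l\ge j$. With probability at least $1-T^2/(\eta D)\ge9/10$, we therefore have $\tilde x_j\in U_j$ for all $j$.

On this event, Lemma 7 and induction show that the actual run on $f$ produces the same points. Its output has $f>2^{-P}$. Averaging over the seed, we find one member of the family on which this happens with probability at least $9/10$.

**Rescaling.** Take $k=\lfloor K(\varepsilon)/6912\rfloor\ge1$. For $\gamma=1$, take

$$P=\lfloor\log_2(\Delta_0/\varepsilon)\rfloor-2\ge\tfrac14\log_2(\Delta_0/\varepsilon).$$

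Replace $f$ by $af$ and $d$ by $bd$, where

$$a=2^P\varepsilon,\qquad b=\frac1{12}\Big(\frac a\mu\Big)^{2/\gamma}.$$

By Lemmas 5 and 6, $bV(x,x_*)\le(af(x)/\mu)^{2/\gamma}$, which is (5).

Since $K(a)\ge K(\varepsilon)/4$, the squared constant in (4) is at most

$$\frac{144ka^2}b=\frac{1728\,kM^2}{K(a)}\le M^2 .$$

For $\gamma=1$ we also have $af(0)\le2^{P+2}\varepsilon\le\Delta_0$.

The event $f>2^{-P}$ becomes $af>\varepsilon$. Finally, $m\ge k^\beta/2$ and $k\ge K(\varepsilon)/13824$, so

$$T=Pmk\ge\frac P2\cdot\frac{K(\varepsilon)^{1+\beta}}{13824^{3/2}} .$$

This gives both bounds of the theorem. □

## Appendix C. The proof of Theorem 3

Put $T=N+1$. Choose an integer $B$ so large that $\sigma:=2T/\sqrt B\le\tau/3$. Let $\eta=B^{-3/2}$, so that $\sigma=2TB\eta$.

Consider the complete $B$-ary tree of depth $T$. Let $Q$ be the simplex of distributions on its leaves, and let $x_0$ be the uniform distribution. For a node $v$, let $x(v)$ be the total mass of the leaves below $v$. Define

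$$\psi(s)=\begin{cases}0,&s\le\eta,\\(s-\eta)^2/(2\eta),&\eta\le s\le2\eta,\\s-3\eta/2,&s\ge2\eta,\end{cases}\qquad\chi(s)=\psi(s)-s+\frac{3\eta}2 .$$

The function $\psi$ is convex and continuously differentiable. For $s\ge0$ we have $\psi(s)\le s$ and $0\le\chi(s)\le3\eta/2$. For $s\ge2\eta$ we have $\chi(s)=0$.

For a path $a_1,\dots,a_T$ from a child of the root to a leaf, put

$$d(x)=\sum_{v\ne\text{root}}\psi(x(v))+\frac\eta2\|x\|_2^2,\qquad f(x)=d(x)-\sum_{t=1}^T\psi(x(a_t)).$$

Both $f$ and $d-f$ are convex, so $f$ is $1$-relatively smooth.

**The radius.** At depth $1$ we have $x_0(v)=1/B\ge2\eta$, so such a node contributes $\chi(u(v))$ to $V(u,x_0)$. At each of the other $N$ depths we have $x_0(v)\le\eta$, so such a node contributes $\psi(u(v))\le u(v)$. Thus

$$V(u,x_0)\le\frac{3B\eta}2+N+\eta\le N+\sigma\quad\forall u\in Q.$$

**The growth condition.** Let $E(x)=\sum_t\chi(x(a_t))$ and $H=f+E$. Then $0\le E\le\sigma$ on $Q$, and $H-d$ is affine. Let $x_*$ minimize $H$ over $Q$, with value $H_*$. The optimality condition gives $H(x)-H_*\ge V(x,x_*)$. Evaluating $H$ at the point mass on $a_T$ gives $H_*\le\eta/2$.

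Every leaf other than $a_T$ lies below exactly one sibling of one of $a_1,\dots,a_T$. There are fewer than $TB$ such siblings, and $\psi(s)\ge s-3\eta/2$. Hence

$$f(x)-H_*\ge1-x(a_T)-\sigma\quad\forall x\in Q. \tag{12}$$

If $E(x)>0$, then $x(a_T)<2\eta\le\sigma$, so (12) gives $f(x)-H_*\ge1-2\sigma$. In this case

$$H(x)-H_*\le f(x)-H_*+\sigma\le\frac{f(x)-H_*}{1-2\sigma}.$$

If $E(x)=0$, then $f(x)=H(x)$. In both cases,

$$f(x)-H_*\ge(1-2\sigma)\big(H(x)-H_*\big)\ge(1-2\sigma)V(x,x_*).$$

Since $f(x_*)\le H_*$, the point $x_*$ minimizes $f$ and $f_*=H_*$. Thus (2) holds with $\mu=1-2\sigma$.

**The number of queries.** Let $f_j=d-\sum_{t\le j}\psi(x(a_t))$. If $x\in Q$ and $x(a_{j+1})<\eta$, then $f=f_j$ near $x$.

Choose the path uniformly at random and fix the seed of the method. As in Appendix B, answer its $j$-th query $\tilde x_j$ using $f_j$. Then $\tilde x_j$ depends only on $a_1,\dots,a_{j-1}$. Given these nodes, $a_{j+1}$ is uniform among $B^2$ nodes, of which at most $1/\eta$ have mass at least $\eta$. So

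$$\Pr[\tilde x_j(a_{j+1})\ge\eta]\le B^{-1/2},\qquad j=1,\dots,N .$$

The output $\hat x$ of this run depends only on $a_1,\dots,a_N$. Given these nodes, $a_T$ is uniform among $B$ leaves. Hence $\Pr[\hat x(a_T)\ge B^{-1/2}]\le B^{-1/2}$.

With probability at least $1-T/\sqrt B\ge1-\tau$, none of these events occurs. The run then coincides with the actual run on $f$, and (12) gives $f(\hat x)-f_*\ge1-2\sigma$. Averaging over the seed yields a fixed path with the same probability bound.

Finally, multiply $d$ by $b=R^2/(N+\sigma)$ and $f$ by $Lb$. The smoothness constant becomes $L$, the growth constant becomes $(1-2\sigma)L\ge(1-\tau)L$, and $V(u,x_0)\le R^2$ on $Q$. The error is at least

$$(1-2\sigma)\frac{LR^2}{N+\sigma}\ge(1-3\sigma)\frac{LR^2}N\ge(1-\tau)\frac{LR^2}N .\qquad\square$$
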